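# WHEN ORDINARY GRAPH GROWTH REPLACES THE SPECTRAL BUDGET: HOW MANY LAPLACIAN MODES PERSIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoding that keeps the $k$ lowest positive Laplacian modes can lose them to an unrelated region added to the graph. We ask how many modes survive when nothing unrelated is added and the graph continues to grow by its own rule. We treat networks in which each new node sends $m$ edges, with attachment ranging from uniform to preferential. For $m\ge2$, only a bounded number of modes persist. In a large graph, growth by any fixed percentage replaces essentially all the rest of every sublinear budget. The number of persistent modes has order $m^{1/2}$ under uniform attachment and order $m^{1/4}$ under each intermediate rule. It is exactly zero in the Barabási–Albert model. In contrast, growing trees have infinitely many stable budgets. The proof separates the low spectrum into finitely many modes determined by birth times and local structure, and modes confined to rare traps that new edges destroy.

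## 1 INTRODUCTION

Laplacian positional encodings are often recomputed as a graph grows. Anonymous (2027) showed that this creates *spectral budget competition*: a disconnected or weakly attached region can take some of the $k$ available modes from the original graph. Their formulas count the lost modes for one prescribed extension.

Ordinary growth looks much less threatening. Suppose a network becomes one percent larger, and the new nodes attach exactly as the old ones did. No component or weak bridge is inserted, and the local statistics are asymptotically unchanged. How much of the old spectral subspace is still selected?

The answer is governed by the threshold
$$\rho=\frac{2\sqrt m}{m+1}.$$
Finitely many Laplacian eigenvalues converge to limits below $1-\rho$, and the subspace they span persists. The remaining budget is spent near $1-\rho$. Apart from finitely many possible borderline modes, it goes to *traps*: regions in which every node has received exactly one edge. A deep trap contains many nodes, so a little growth is very likely to damage it. Other traps then take its place.

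Our main contribution is this description of the selected subspace at two times, together with the number of modes that survive. In the Barabási–Albert model with $m\ge2$, for example, the Fiedler vectors at sizes $n$ and $1.01n$ are asymptotically orthogonal.

## 2 RETENTION UNDER GRAPH GROWTH

### 2.1 Retained dimension

Let $\Pi_k^+(G)$ project onto the $k$ lowest positive modes of $L_G=I-D^{-1/2}AD^{-1/2}$. Ties may be resolved by any rule depending only on $G$. For an extension $J$, let $R_G$ restrict to the old nodes, and set
$$\Delta_k(G,J)=\frac{\|\Pi_k^+(G)-R_G\Pi_k^+(J)R_G^\top\|_F}{\sqrt k},\qquad r_k(G,J)=\operatorname{tr}\big(\Pi_k^+(G)R_G\Pi_k^+(J)R_G^\top\big).$$
The discrepancy $\Delta_k$ is that of Anonymous (2027). The *retained dimension* $r_k\in[0,k]$ equals their $r_0$ for a disjoint extension and tends to their $r_+$ along a vanishing bridge. Cauchy–Schwarz gives $\Delta_k\ge1-r_k/k$.

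### 2.2 Growth model

Fix $m\ge1$ and $\beta\in[0,\frac12]$. The graph $G_2$ has two nodes joined by $m$ edges. Each later node sends $m$ edges, one at a time, to earlier nodes. A target $v$ of current degree $d_v$ is chosen with probability proportional to its *weight*
$$(1-\beta)m+\beta(d_v-m).$$
Parallel edges are counted with multiplicity. Thus $\beta=0$ is uniform attachment and $\beta=\frac12$ is the sequential Barabási–Albert model. We call the sender of an edge the *child* and its target the *parent*. Throughout, we compare $G_n$ with its extension $G_N$, where $N=\lfloor(1+\eta)n\rfloor$ and $\eta>0$.

### 2.3 The local limit and its walk operator

Give node $v$ the birth time $v/n$. For $0<x<y<1$, put
$$K(x,y)=K(y,x)=(1-\beta)x^{-\beta}y^{\beta-1},\qquad \bar c(x)=\int_x^1K(x,y)\,dy.$$
The *Pólya point tree* is generated from a root $o$ with uniform birth time.

- A node born at $y$ has $m$ parents, whose birth times are independent with density $K(\cdot,y)$ on $(0,y)$.
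- The children of a node born at $x$ form a Poisson process on $(x,1)$ of intensity $m\Gamma K(x,\cdot)$. Here $\Gamma$ is an independent Gamma variable of mean one and shape $m(1-\beta)/\beta$, with $\Gamma=1$ if $\beta=0$.
- A node reached from a parent has only $m-1$ further parents. A node reached from a child uses the size-biased $\Gamma$ for its further children.

The empirical law of neighborhoods in $G_n$, marked by birth times, converges in probability to this tree. For $\beta>0$ this is Theorem 1.5, model (D), of Garavaglia et al. (2022), extending Berger et al. (2014). For $\beta=0$ the edges are independent, and it follows by Poisson approximation while exploring from two independent uniform nodes.

Let $\mathbb L$ be the Hilbert space of functions of the marked rooted tree with $\langle F,F'\rangle=\mathbb E[d_oFF']$. Let $\mathsf PF$ be the average of $F$ over all moves of the root to a neighbor. Local limits satisfy the mass-transport principle, so $\mathsf P$ is a self-adjoint contraction. Define
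$$p=\operatorname{rank}\mathbf 1_{(\rho,1]}(\mathsf P)-1,\qquad \bar p=\operatorname{rank}\mathbf 1_{[\rho,1]}(\mathsf P)-1.$$
These numbers depend only on $m$ and $\beta$. They agree unless $\rho$ is itself an eigenvalue.

## 3 PERSISTENT AND TRANSIENT MODES

### 3.1 Only finitely many modes survive

**Theorem 1 (Persistence and replacement)** *Let $m\ge2$. Then $\bar p<\infty$, and the following hold.*

1. *For every fixed $\eta>0$ and every budget $1\le k=k_n=o(n)$,*
$$r_k(G_n,G_N)\le\bar p+o_{\mathbb P}(k).$$
2. *If $p\ge1$, then $\Delta_p(G_n,G_N)\to0$ in probability as $n\to\infty$ and then $\eta\to0$.*

Since $r_k\ge r_p$ for $k\ge p$, every fixed budget $k\ge p$ retains between $p$ and $\bar p$ dimensions in this double limit. Enlarging the budget does not enlarge the persistent part.

**Proof sketch.** We split a low mode into a function of the limit tree and a residual uncorrelated with every local statistic. An entropy inequality controls the bounded entries of the residual, and sparsity of small sets controls the large entries. Together they force the residual either to vanish or to concentrate on deep traps. Almost none of the deep traps at time $n$ remain at time $N$. Appendices A.1–A.6 give the proof.

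### 3.2 The attachment rule determines their number

**Theorem 2 (Number of persistent modes)** *If $\beta=\frac12$, then $p=\bar p=0$ for every $m\ge2$. For fixed $\beta<\frac12$, as $m\to\infty$, both $p$ and $\bar p$ are*
$$\Theta(m^{1/2})\quad\text{if }\beta=0,\qquad\qquad\Theta(m^{1/4})\quad\text{if }0<\beta<\tfrac12.$$
*For $\beta=0$, one has $p\ge1$ whenever $m\ge20$.*

**Proof sketch.** A martingale decomposition along the edges of the tree reduces the count to an inequality for functions of birth time. For $\beta<\frac12$, this leads to counting bound states of a one-dimensional Schrödinger operator. Its potential has a Coulomb tail when $\beta=0$ and an exponential tail otherwise. At $\beta=\frac12$ the kernel $K$ has rank one, and a Hardy inequality excludes every nonconstant mode. See Appendix A.7.

In the Barabási–Albert model, therefore, $\Delta_k\ge1-o_{\mathbb P}(1)$ for every sublinear budget. The recomputed projector is asymptotically no closer to the old one than the zero matrix is.

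### 3.3 Growing trees

**Proposition 3 (Stable budgets for trees)** *Let $m=1$. Almost surely, there are infinitely many $k$ such that*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\Delta_k(G_n,G_N)=0.$$

Here early edges remain bottlenecks forever and determine the low modes (Appendix A.8). Growth made entirely of bridges is thus the most stable case.

## 4 RELATED WORK

**Extension and stability.** Anonymous (2027) introduced graph extension consistency and the discrepancy used here. Huang et al. (2024) give perturbation bounds for spectral encodings that depend on the gap at the truncation boundary. In our models with $m\ge2$, that gap tends to zero for every fixed $k>p$. Proposition 3 is a spectral counterpart of the persistence of central nodes in growing trees (Jog & Loh, 2018).

**Spectra of attachment graphs.** Mihail et al. (2006) proved constant conductance for preferential attachment. Kharouf (2026) studies the limiting empirical spectral measure of the normalized Laplacian, which does not detect $o(n)$ modes. Montealegre & Vu (2018) show localization of leading eigenvectors of the unnormalized adjacency matrix, an effect of hubs. Our results concern the low normalized-Laplacian eigenspaces at two times and their dependence on the attachment rule.

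**Methods.** Lemma 6 plays the role of Friedman's (2008) theorem for random regular graphs. Separating small and large entries goes back to Friedman et al. (1989), and spectral bounds from orientations appear in Hayes (2006). Our entropy argument draws on the Gaussian smoothing of Backhausz & Szegedy (2019) and the conditioning on neighborhood types of Bordenave & Caputo (2015). Austin (2025) relates entropy to strong convergence for random unitary matrices. The tree identities below are Bethe–Ihara formulas; see Watanabe & Fukumizu (2009), and McKenzie (2026) for a related use of log determinants. Convergence across Hilbert spaces follows Kuwae & Shioya (2003).

## 5 CONCLUSION

Spectral budget competition needs no unrelated region. When each new node brings at least two edges, attachment growth keeps replacing all but a bounded part of the selected subspace. These results concern encodings rather than trained predictors. They give no convergence rate, and deep traps are rare, so the limit may require very large graphs. We have not determined the parameters, if any, at which $p\ne\bar p$.

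## A PROOFS FOR PERSISTENT AND TRANSIENT MODES

### A.1 Conventions

Assume $m\ge2$ until A.8. "Whp" means with probability tending to one. The volume of a node set is its degree sum. Put $P_n=D^{-1}A$ and $\langle f,g\rangle_n=n^{-1}\sum_vd_vf_vg_v$. Set
$$a=\frac1{\sqrt m},\qquad\theta=\rho-a=\frac{m-1}{\sqrt m(m+1)},\qquad b_0=\frac1{a+m\theta},\qquad\kappa=1-ab_0=\frac{m(m-1)}{m^2+1}.$$
Then $a<b_0$ and $\rho-b_0=\kappa\theta$. For sufficiently small $\varepsilon>0$, let $b=b_0+\sqrt\varepsilon$ and $h(d)=\rho d-\varepsilon d\,\mathbf 1_{d\ne m+1}$. For a node with $c$ children,
$$W(c):=h(m+c)-ma-cb\ \ge\ \omega(c):=\begin{cases}1/b-a,&c=0,\\1/a-b,&c\ge1.\end{cases}\tag{1}$$
Indeed, $W-\omega$ equals $1/b_0-1/b-\varepsilon m$ for $c=0$, zero for $c=1$, and $(c-1)(\rho-b)-\varepsilon(m+c)$ otherwise. Also $0<\omega(0)\le\omega(1)\le\sqrt m$.

Define the quadratic forms
$$\mathcal E_n(f)=\langle f,(\rho-P_n)f\rangle_n,\qquad\mathcal M_n(f)=\|f\mathbf 1_{d\ne m+1}\|_n^2,$$
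$$\mathcal H_n(f)=\mathcal E_n(f)-\varepsilon\mathcal M_n(f)=n^{-1}f^\top(\operatorname{diag}h-A)f.$$
Their counterparts on $\mathbb L$ are $\mathcal E,\mathcal M,\mathcal H$. All have norm at most $2$.

**Colorings.** Fix a degree cutoff $Q$ and a dyadic partition of birth times into bins. Label a node by its degree and bin if its degree is at most $Q$, and by $*$ otherwise. *Keep* an edge if neither end has label $*$ and the ends lie in different bins. Let $\chi_0$ be the label. Let $\chi_{\ell+1}(v)$ record $\chi_\ell(v)$ and the multiset of $\chi_\ell$-colors across the kept edges at $v$. On a tree, $\chi_\ell$ determines the labeled $\ell$-ball of the kept graph.

A function of such a coloring is *simple*. Simple functions are defined on both $G_n$ and the tree, and are dense in $\mathbb L$. By local convergence, the number of discarded edges divided by $n$ has a limit in probability. This limit tends to zero as $Q$ grows and the bins shrink. In particular, degrees are uniformly integrable.

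### A.2 Vectors with small support

**Lemma 4** *For every $\xi>0$ there is $\delta>0$ such that, whp, $\mathcal H_n(f)\ge-\xi\|f\|_n^2$ for all $f$ whose support has volume at most $\delta n$. On the limit tree, $\operatorname{diag}h-A'\succeq0$ on finitely supported vectors whenever $A'$ is the adjacency matrix of a subgraph.*

**Proof.** We first show that whp every $S$ of volume at most $\delta n$ spans at most $|S|+2\xi\operatorname{vol}S$ edges.

When node $i\ge3$ sends an edge, the total available weight $Y$ lies in $[mi/3,mi]$. Each earlier node is therefore chosen with probability at least $1/(2i)$. In particular $d_1\to\infty$ almost surely. The initial $m$ edges thus contribute at most $\xi\operatorname{vol}S$, and we ignore them.

Fix $S$ and specify exactly which later edges hit $S$, giving final volume $V$. This determines the available weight $X\le V$ of $S$ at each step. The probability of the specification is at most
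$$\prod_{\text{hits}}\frac{\mathrm eX}{Y}\,\exp\Big(-\sum_{\text{all steps}}\frac XY\Big)\le C^V\prod_{\text{hits}}\frac Xi\Big(\frac in\Big)^\beta\prod_{j\in S}\Big(\frac jn\Big)^{(1-\beta)m},$$
where $i$ is the sender of the hit. Here we used that weight $w$ created at time $i$ contributes a factor at most $(3i/n)^w$ to the exponential.

Each hit sent from $i\in S$ absorbs one of the $m$ factors $(i/n)^{1-\beta}$ and then costs at most $V/n$. Summing over the choices of $q\le V$ other hits costs at most $\Lambda^q/q!$. We may take $\Lambda=mV/\beta$ if $\beta>0$. If $\beta=0$, then $X=m|S\cap[i-1]|$ and we may take $\Lambda=m^2\sum_{j\in S}\log(n/j)$.

Use $\Lambda^q/q!\le z^{-q}\mathrm e^{z\Lambda}$ with $z=1/(2m^2)$. The probability of volume $V$ and $e$ internal edges is then at most $C^V(V/n)^e\prod_{j\in S}(n/j)^{1/2}$. Over sets of size $s$, the last product sums to at most $(2n)^s/s!\le C^V(n/V)^s$. The union bound for $e>s+\xi V$ is consequently
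$$\sum_{1\le V\le\delta n}C^V(V/n)^{\xi V}=o(1)$$
for small $\delta$.

By the fractional Hall theorem, the edges within the support of $f$ can now be shared between their endpoints so that $v$ receives at most $1+2\xi d_v$. For a child $v$ and parent $w$,
$$2f_vf_w\le af_v^2+bf_w^2+\min\{(1/b-a)f_v^2,\ (1/a-b)f_w^2\}.$$
Bound the minimum by the average given by the shares, and sum over edges. Equation (1) gives
$$f^\top Af\le\sum_v\big(h(d_v)+2\sqrt m\,\xi d_v\big)f_v^2.$$
Node 1 has no parents, but satisfies $d_1b+\sqrt m\le h(d_1)$ whp. Rescaling $\xi$ proves the first claim. In a finite forest each node needs to receive at most one edge, which proves the second. ∎

### A.3 Bounded vectors

**Lemma 5** *For every $\xi>0$ there is a coloring such that, whp, $\mathcal H_n(f)\ge-\xi$ for all $f$ with $|f|\le1$ that are $\langle\cdot,\cdot\rangle_n$-orthogonal to every color indicator.*

**Proof.** Let $A'$ be the adjacency matrix of the kept edges. Let $H=\operatorname{diag}h'-A'$, where $h'=h(d)+\gamma$ for $d\le Q$ and $h'=1$ otherwise. Choose $Q$, the bins and $\gamma\in(0,1)$ so that, whp, $|\mathcal H_n(f)-f^\top Hf/n|\le\xi/2$ for all $|f|\le1$. The operator $H$ is uniformly bounded, and $H\succeq\gamma$ on the tree by Lemma 4. We use the coloring $\chi_{\ell+1}$, with $\ell$ chosen last.

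**Identities on the tree.** Put $\mathsf G=H^{-1}$, $\sigma_v^2=\mathsf G_{vv}$ and $\tau_{vw}=\mathsf G_{vw}/(\sigma_v\sigma_w)$. The Schur complement of $H$ onto a kept edge has off-diagonal entry $-1$, since no other path joins its ends. This and $(H\mathsf G)_{vv}=1$ give
$$\frac{\tau_{vw}}{1-\tau_{vw}^2}=\sigma_v\sigma_w,\qquad H_{vv}\sigma_v^2=1+\sum_{w\sim v}\frac{\tau_{vw}^2}{1-\tau_{vw}^2},\tag{2}$$
where $\sim$ refers to kept edges. Moreover,
$$\mathbb E\Big[\log\sigma_o^2+\tfrac12\sum_{w\sim o}\log(1-\tau_{ow}^2)\Big]=-\mathbb E(\log H)_{oo}.\tag{3}$$
To see this, replace $A'$ by $zA'$ for $z\in[0,1]$, which preserves $H\succeq\gamma$. Both sides agree at $z=0$. By mass transport and the corresponding version of (2), the derivative of the left side is $\mathbb E(H\dot{\mathsf G})_{oo}=-\mathbb E(\dot H\mathsf G)_{oo}$. This is the derivative of the right side.

**Transfer to $G_n$.** Let $\Sigma$ be the correlation matrix of the covariance $\max(H,\gamma)^{-1}$, defined by functional calculus. Its operator norm is bounded. Polynomial approximation gives numbers $s_v$, determined by $\chi_\ell(v)$, that approximate $\sigma_v$ uniformly on the tree as $\ell\to\infty$. They are bounded above and away from zero, uniformly in $\ell$.

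For a kept edge $e=vw$, define $t_e\in(0,1)$ by $t_e/(1-t_e^2)=s_vs_w$, and put
$$q_t(x,x')=\frac{t^2(x^2+x'^2)-2txx'}{1-t^2},\qquad y_v=f_v/s_v.$$
Local convergence, polynomial approximation, (2) and (3) give
$$\log\det\Sigma\approx\sum_e\log(1-t_e^2),\qquad\sum_e|\Sigma_{vw}-t_e|\approx0,\qquad f^\top Hf\approx|y|^2+\sum_eq_{t_e}(y_v,y_w).\tag{4}$$
The errors are at most $n\,o_\ell(1)+o_{\mathbb P}(n)$, uniformly in $|f|\le1$, and are always $O(n)$.

**Conditional matchings.** Classify kept edges by the $\chi_\ell$-colors of child and parent. Permuting the targets within a class gives a valid growth history, because the parent bin precedes the child bin. It preserves all degrees, and hence the probability of the history. By induction it also preserves $\chi_0,\dots,\chi_{\ell+1}$. Given the orbit under these permutations, the classes are therefore independent uniform matchings.

Consider a class with child ends $v_1,\dots,v_M$ and parent ends $w_1,\dots,w_M$. Let $\psi>0$ be a step function on a $J\times J$ grid. For every $x\in\mathbb R^n$, a uniform matching $\pi$ satisfies
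$$\mathbb E_\pi\prod_i\psi(x_{v_i},x_{w_{\pi(i)}})\le(M+1)^{2J}\,\bar\psi^M,\qquad\bar\psi=M^{-2}\sum_{i,j}\psi(x_{v_i},x_{w_j}).\tag{5}$$
Indeed, sample both lists independently with replacement. With probability at least $(M+1)^{-2J}$ both vectors of cell counts equal their means, which are their modes. On that event the cells are uniformly matched.

For a class with parameter $t$, let $\psi$ approximate the Gaussian likelihood ratio $\psi_t=(1-t^2)^{-1/2}\mathrm e^{-q_t/2}$ on a large square, and equal $1$ outside it. Fix $\zeta\in(0,1)$. For unit-variance Gaussian pairs with means $\mu,\mu'$ in a fixed bounded set, we can ensure two things:

- $\mathbb E\log\psi\ge\mathbb E\log\psi_t-\zeta^4$ for every correlation;
- $\mathbb E\psi\le\mathrm e^{t\mu\mu'}+\zeta^4$ for all sufficiently small correlations.

The second uses $\mathbb E\psi_t=\mathrm e^{t\mu\mu'}$ for independent coordinates. Define
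$$\Psi(G,x)=\sum_e\log\psi(x_v,x_w)-\sum_{\text{classes}}M\log\bar\psi.$$
There are boundedly many classes, so (5) gives $\mathbb E_G\,\mathrm e^{\Psi(G,x)}\le n^{O(1)}$ for every $x$.

**The entropy inequality.** Suppose that, along a subsequence and with probability bounded below, some admissible $f$ has $f^\top Hf<-\xi n/2$. Condition on this event, choose such an $f$, and sample $X\sim\mathcal N(\zeta y,\Sigma)$. Compare $(G,X)$ with an unconditioned graph and an independent standard Gaussian vector. The variational inequality for relative entropy gives
$$\mathbb E\Psi(G,X)\le\tfrac12\mathbb E\big[\zeta^2|y|^2-\log\det\Sigma\big]+O(\log n).\tag{6}$$

The color $\chi_{\ell+1}(v)$ determines $s_v$ and the number of child ends at $v$ in each class. When there are such ends, it also determines $d_v$. Hence $\sum_iy_{v_i}=0$ in each class. Since $\|\Sigma\|$ and the kept degrees are bounded, all but $O(M)$ of the pairs $(v_i,w_j)$ have sufficiently small correlation. Expanding $\exp(t\zeta^2y_{v_i}y_{w_j})$ and averaging gives
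$$M\,\mathbb E[\log\bar\psi\mid G]\le C\zeta^4M+O(1),$$
with $C$ independent of $\zeta$ and $\ell$. Also,
$$\mathbb E[q_t(X_v,X_w)\mid G]=\zeta^2q_t(y_v,y_w)+\frac{2t(t-\Sigma_{vw})}{1-t^2}.$$
Insert these estimates into (6). By (4), the determinant terms cancel, leaving
$$\zeta^2\,\mathbb E f^\top Hf\ge-\big(C\zeta^4+o_\ell(1)\big)n-o(n).$$
Taking $\zeta$ small and then $\ell$ large gives a contradiction. ∎

### A.4 Weak limits and traps

Every subsequence has a further subsequence along which, almost surely, the local statistics converge and Lemmas 4 and 5 hold eventually for each rational $\xi$. We can arrange this for both $G_n$ and $G_N$. It suffices to argue along such a realization.

For a norm-bounded sequence, write $f_n\rightharpoonup F$ if $\langle f_n,F'\rangle_n\to\langle F,F'\rangle$ for all simple $F'$. Write $f_n\to F$ if the norms also converge. Bounded sequences have weakly convergent subsequences. Approximation by simple functions gives three further facts:

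- Every $F\in\mathbb L$ is a strong limit.
- Strongly convergent sequences are uniformly square integrable.
- If $f_n\to F$, then $P_nf_n\to\mathsf PF$. By self-adjointness, the same holds for weak limits.

**Lemma 6** *If $f_n\rightharpoonup0$, then $\liminf\mathcal H_n(f_n)\ge0$.*

**Proof.** Assume $\|f\|_n\le1$, write $\|g\|_1=\langle|g|,1\rangle_n$, and fix a large integer $T$. For some $M\in\{T,\dots,T^T\}$, the part of $f$ with $M<|f|\le TM$ has squared norm at most $1/T$. Let $f_-$ and $f_+$ be the parts below and above this range. Then $\|f-f_-\|_1\le2/(TM)$.

The support of $f_+$ has volume at most $n/T^2$, so Lemma 4 gives $\mathcal H_n(f_+)\ge-o_T(1)$. The cross term between $f_-$ and $f_+$ is at most $2M\|f_+\|_1\le2/T$ in absolute value.

Take the coloring of Lemma 5 for $\xi=T^{-2T-1}$. Let $\bar f$ be the projection of $f_-$ onto functions of that coloring. Weak convergence gives $\|\bar f\|_1\le2/(TM)+o(1)$. Since $|\bar f|\le M$, it follows that $\|\bar f\|_n^2\le2/T+o(1)$. Lemma 5 gives $\mathcal H_n(f_--\bar f)\ge-4/T$. Restoring $\bar f$ and the middle part costs $O(T^{-1/2})+o(1)$. Let $T\to\infty$. ∎

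Let $S_\ell$ be the set of nodes that, together with all their ancestors for $\ell$ generations, have degree $m+1$. These are the traps of depth $\ell$.

**Lemma 7** *(i) $|S_\ell|\le n/m^\ell$. (ii) If $k=o(n)$, the $k$ largest nontrivial eigenvalues of $P_n$ are at least $\rho-o(1)$. (iii) If $f_n$ is norm-bounded and $\mathcal E_n(f_n),\mathcal M_n(f_n)\to0$, then $\|f_n\mathbf 1_{S_\ell^c}\|_n\to0$ for every $\ell$.*

**Proof.** A node of $S_0$ has exactly one incoming edge. Hence the ancestors of $v\in S_\ell$ form a complete $m$-ary tree of depth $\ell$. The last generations of different such trees are disjoint, which proves (i).

The vector equal to $m^{-j/2}$ on generation $j$ of this tree has Rayleigh quotient $\rho\ell/(\ell+1)$. The limit root lies in $S_\ell$ with positive probability, and all nodes involved have degree $m+1$. We can therefore choose linearly many of these vectors with disjoint, nonadjacent supports. The min–max principle proves (ii).

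For (iii), we may restrict $f_n$ to $S_0$. For $f$ supported there, expansion gives
$$n\mathcal E_n(f)\ge m^{-1/2}\sum_{v\in S_0}\ \sum_{w\text{ parent of }v}(f_v-\sqrt m f_w)^2.$$
From each $v\in S_0\setminus S_\ell$, some ancestral path leaves $S_0$ within $\ell$ steps. Telescoping bounds $f_v^2$ by $\ell m^\ell$ times the sum of the squares on that path. Each edge serves at most $\ell$ starting nodes, and (iii) follows. ∎

### A.5 Reduction to birth times

For $F\in\mathbb L$, let $x$ and $c$ be the root's birth time and number of children. Define $u(x)=\mathbb E[F\mid x]$ and $u'(x)=\mathbb E[cF\mid x]/\mathbb E[c\mid x]$, and put
$$U^2=\int u^2,\qquad U'^2=\int\bar c\,u'^2,\qquad Z=\int\frac{\bar c\,(u-u')^2}{1+\bar c},\qquad B=\iint_{x<y}K(x,y)u'(x)u(y).$$

**Lemma 8** *Suppose that, for some $\vartheta\in(0,1)$,*
$$2\kappa B\le\vartheta\,\theta\,(U^2+\kappa U'^2+mZ)\tag{7}$$
*on a closed subspace of $\mathbb L$ of codimension $q$. Then $\bar p\le q-1$.*

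**Proof.** Let $v$ be the root and $w$ a uniformly chosen parent. Their birth times have density $K$, and given these times the two sides of the edge are independent. Mark every node by its birth time and degree. Let $\mathcal F_i(v)$ be generated by the marked $i$-ball at $v$, and let $\mathcal F_i=\mathcal F_i(v)\vee\mathcal F_i(w)$. Then $\mathcal F_i(v)\subset\mathcal F_i\subset\mathcal F_{i+1}(v)$.

Write $X=F(v)=X_0+X_1$, where
$$X_1=\sum_{i\ge0}\big(\mathbb E[X\mid\mathcal F_i]-\mathbb E[X\mid\mathcal F_i(v)]\big).$$
Decompose $X'=F(w)$ in the same way from $w$. Orthogonality of martingale increments gives $X_0\perp X_1$ and $X_0'\perp X_1'$.

Put $F_0=\mathbb E[F\mid x,c]$. The term $X_0$ consists of $F_0(v)$ and the increments from $\mathcal F_i$ to $\mathcal F_{i+1}(v)$. Given $\mathcal F_i$, the fields $\mathcal F_{i+1}(v)$ and $\mathcal F_{i+1}(w)$ are independent. Hence $\mathbb EX_0X_0'=\mathbb EF_0(v)F_0(w)=B$.

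Set $V=\sqrt aX_0-X_1'/\sqrt a$ and $V'=\sqrt bX_0'-X_1/\sqrt b$. Since $ab<1$, we have $\mathbb E[V^2+V'^2-2\sqrt{ab}\,VV']\ge0$. Expanding gives
$$2\mathbb EXX'\le\mathbb E\big[aX^2+bX'^2+(1/b-a)X_1^2+(1/a-b)X_1'^2\big]+2(1-ab)B.\tag{8}$$
Multiply by $m$ and transport each term to its own endpoint. At a given node, the next layers of different branches are conditionally independent. The terms $X_1$ or $X_1'$ of its incident edges are therefore projections of $F-F_0$ onto mutually orthogonal subspaces. By Bessel's inequality, their conditional second moments sum to at most $\operatorname{Var}(F\mid x,c)$. Thus (8) and (1) yield
$$\mathcal H(F)\ge\mathbb E[W(c)F_0^2]-2m(1-ab)B.$$

We have $\mathbb E[c\mid x]=m\bar c$ and $\operatorname{Var}(c\mid x)\le m\bar c(1+\bar c)$, while $\operatorname{Cov}(c,F_0\mid x)=m\bar c(u'-u)$. Cauchy–Schwarz gives
$$\mathbb EF_0^2\ge U^2+mZ,\qquad\mathbb E[cF_0^2]\ge mU'^2.$$
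For small enough $\varepsilon$, $W(c)\ge\vartheta\theta(m+\kappa c)$ for all $c$, and $0<1-ab\le\kappa$. So (7) implies $\mathcal H(F)\ge0$.

Suppose such an $F$ also lies in the spectral subspace of $[\rho,1]$. Then $\mathcal E(F)\le0$, which forces $\mathcal E(F)=\mathcal M(F)=0$. By Lemma 7, its strong approximants concentrate on arbitrarily small fractions of the nodes. Uniform integrability gives $F=0$. That spectral subspace therefore has dimension at most $q$. ∎

The form $2B$ on $L^2(dx)\oplus L^2(\bar c\,dx)$ is represented by a self-adjoint contraction $\mathcal K$, independent of $m$. Its blocks are the conditional expectations between the birth times of child and parent.

This operator is compact. For $\beta>0$ it is Hilbert–Schmidt, since $\iint_{x<y}K^2/\bar c(x)<\infty$. For $\beta=0$, the pair $(-\log y,-\log x)$ is $(E_1,E_1+E_2)$ with independent standard exponentials. The two conditional expectations preserve polynomial degree $j$, with leading factors $1$ and $1/(j+1)$. The singular values are thus $(j+1)^{-1/2}$.

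Consequently $2|B|\le\frac\theta2(U^2+U'^2)$ on a subspace of finite codimension, and Lemma 8 gives $\bar p<\infty$.

### A.6 Proof of persistence and replacement

**Structure of the low modes.** Suppose $f_n\rightharpoonup F$ and $\|(P_n-\lambda)f_n\|_n\to0$, with $\lambda\ge\rho$. Then $\mathsf PF=\lambda F$. Choose $F_n\to F$ and put $e_n=f_n-F_n$. We have $e_n\rightharpoonup0$ and $\|(P_n-\lambda)e_n\|_n\to0$, so Lemma 6 gives
$$\liminf\big[(\rho-\lambda)\|e_n\|_n^2-\varepsilon\mathcal M_n(e_n)\big]\ge0.$$
If $\lambda>\rho$, then $e_n\to0$. If $\lambda=\rho$, Lemma 7(iii) shows that $e_n$ concentrates on each $S_\ell$.

The first case, together with min–max applied to strong approximants, shows that the first $p$ nontrivial eigenvalues and their joint eigenspace converge to those of $\mathsf P$. By Lemma 7(ii), the eigenvalues with indices $p+1,\dots,k$ converge uniformly to $\rho$.

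**Replacement.** Identify $f$ with the Euclidean vector $D^{1/2}f/\sqrt n$, padded by zeros. Write $\Pi=\Pi_k^+(G_n)$, and let $E$ be the coordinate projector onto $S_\ell$. Let $\Phi$ project onto strong approximants of the $\bar p$ nontrivial eigenfunctions of $\mathsf P$ in $[\rho,1]$. Use primes for the same objects on $G_N$. The preceding description, applied to arbitrary unit vectors in the range of $\Pi$, gives
$$\|(I-E)(I-\Phi)\Pi\|\to0,$$
and likewise with primes.

By Lemma 7(i) and uniform integrability, each product of $E$ or $E'$ with $\Phi$ or $\Phi'$ has norm $o_\ell(1)+o(1)$. Hence $\Pi'\Pi=\Pi'\Phi'\Phi\Pi+\Pi'E'E\Pi$, up to an error of that norm and of rank at most $k$. Therefore
$$\sqrt{r_k}=\|\Pi'\Pi\|_F\le\sqrt{\bar p}+\|E'E\Pi\|_F+\big(o_\ell(1)+o(1)\big)\sqrt k.$$

A node of $S_\ell(G_n)$ remains in $S_\ell(G_N)$ only if $\ell$ specified ancestors receive no new edge. Node $i$ hits one of them with conditional probability at least $\ell/(2i)$. Since $\Pi$ is determined by $G_n$,
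$$\mathbb E\big[\|E'E\Pi\|_F^2\mid G_n\big]=\sum_{v\in S_\ell(G_n)}\Pi_{vv}\,\mathbb P\big(v\in S_\ell(G_N)\mid G_n\big)\le k\Big(\frac{n+1}{N+1}\Big)^{\ell/2}.$$
Letting $n\to\infty$ and then $\ell\to\infty$ proves part 1.

**Persistence.** Fix a simple function $F$. Between times $n$ and $N$, only $O(\eta n)$ nodes gain an edge or change bin. Kept degrees are bounded, so only $O_F(\eta n)$ old nodes change color, and each of these had degree at most $Q$. The total degree increases by $O(\eta n)$. The two Euclidean vectors representing $F$ thus differ by $O_F(\sqrt\eta)$.

Approximate the first $p$ nontrivial eigenfunctions of $\mathsf P$ by simple functions. Convergence of their joint eigenspace at both times then proves part 2. ∎

### A.7 Proof of the mode counts

Put $g=(u+\bar cu')/(1+\bar c)$ and $|g|^2=\int(1+\bar c)g^2$. The pair $(g,g)$ is the orthogonal projection of $(u,u')$ onto the diagonal, and $U^2+U'^2=|g|^2+Z$.

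**Reduction for $\beta<\frac12$.** Let $\nu(\lambda)$ count the eigenvalues above $\lambda$ of $\langle g,Kg\rangle=\iint K(x,y)g(x)g(y)$ relative to $|g|^2$. Testing $\mathsf P$ on functions of birth time gives $p+1\ge\nu(\rho)$.

Conversely, on a subspace of codimension $\nu(\theta/4)+O_\beta(1)$, both $\langle g,Kg\rangle\le\theta|g|^2/4$ and $\|\mathcal K(g,g)\|\le|g|/10$ hold. Since $\theta\sim m^{-1/2}$, on this subspace and for large $m$,
$$2B\le\tfrac\theta4|g|^2+\tfrac15|g|\sqrt Z+Z\le\tfrac\theta2\big(|g|^2+mZ\big).$$
This implies (7), so $\bar p\le\nu(\theta/4)+O_\beta(1)$.

**Counting bound states.** Put $\alpha=\frac12-\beta$. The unitary change of variable $x=\mathrm e^{-t}$ turns $K$ into $(1-\beta)\mathrm e^{-\alpha|t-t'|}$. This is $2\alpha(1-\beta)$ times the Green function of $-\partial_t^2+\alpha^2$ with boundary condition $\dot\phi(0)=\alpha\phi(0)$. By the Birman–Schwinger principle, $\nu(\lambda)$ is the negative index of
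$$\alpha\phi(0)^2+\int_0^\infty\Big[\dot\phi^2+\Big(\alpha^2-\frac{2\alpha(1-\beta)}{\lambda\,\bar d(t)}\Big)\phi^2\Big]dt,\qquad\bar d(t)=1+\bar c(\mathrm e^{-t}).$$
Here $\bar d(t)=1+t$ if $\beta=0$, and $\bar d(t)\asymp\mathrm e^{\beta t}$ otherwise.

Neumann bracketing on unit intervals bounds the index by
$$\sum_{j\ge0:\ \bar d(j)\le C/\lambda}\Big(1+\frac C{\sqrt{\lambda\bar d(j)}}\Big).$$
This is $O(\lambda^{-1})$ for $\beta=0$ and $O(\lambda^{-1/2})$ otherwise. Dirichlet test functions on $[0,\lambda^{-1}-1]$ and on $[0,1]$, respectively, give matching lower bounds. Both $\rho$ and $\theta$ have order $m^{-1/2}$, which proves the two growth rates.

For $\beta=0$, the function $-\log x-\frac32$ is orthogonal to constants in $\mathbb L$. By the exponential representation in A.5, its Rayleigh quotient is $3/7$. This exceeds $\rho$ for $m\ge20$.

**The case $\beta=\frac12$.** In the coordinate $s=\sqrt x$, parent and child are the minimum and maximum of two independent uniform variables. With $\delta=u-u'$,
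$$g=su+(1-s)u',\qquad|g|^2=2\int g^2\,ds,\qquad Z=2\int s(1-s)\delta^2\,ds.$$
Impose the single condition $\int g\,ds=0$. We obtain two bounds on $B$.

First, both conditional expectations between minimum and maximum preserve polynomial degree $j$, with leading factor $1/(j+1)$. Their singular values are therefore $1,\frac12,\frac13,\dots$. Our condition makes the means of $u$ and $u'$ opposite, so $B\le UU'/2$.

Second, put $I(s)=\int_0^sg$. Substituting $u=g+(1-s)\delta$ and $u'=g-s\delta$ gives
$$B=2\int\delta I\,ds-\iint\big(\min(s,t)-st\big)\delta(s)\delta(t)\,ds\,dt.$$
The last kernel is positive semidefinite. Since $I(0)=I(1)=0$, Hardy's inequality gives $\int I^2/(s(1-s))\le\frac12\int g^2$; its positive extremal is $s(1-s)$. Hence $B\le|g|\sqrt{Z/2}$.

For $0\le r\le\kappa$, these bounds imply
$$U^2+\kappa U'^2+mZ=(1-r)U^2+(\kappa-r)U'^2+r|g|^2+(m+r)Z\ge2C_rB,$$
where $C_r=2\sqrt{(1-r)(\kappa-r)}+\sqrt{2r(m+r)}$. It remains to find $r$ with $C_r>\kappa/\theta$.

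- For $m=2$, $r=1/5$ gives $C_r>1.73$, while $\kappa/\theta<1.70$.
- For $m=3$, $r=3/10$ gives $C_r>2.32$, while $\kappa/\theta<2.08$.
- For $m\ge4$, $r=\kappa$ gives $(C_r\theta/\kappa)^2=2(m-1)/(m+1)>1$.

Thus (7) holds in codimension one, and $\bar p=0$. ∎

### A.8 Proof for growing trees

Let $T_j$ consist of $j$ and its descendants, and put $\pi_n(v)=d_v/(2n-2)$. A mean-zero function on a tree is the sum of its edge increments times the functions $\mathbf 1_{T_j}-\pi_n(T_j)$. Hence the pseudoinverse of the Laplacian satisfies
$$\frac{L_{G_n}^\dagger}{2n-2}=\sum_{j=2}^nz_jz_j^\top,\qquad z_j=\sqrt{\pi_n}\,\big(\mathbf 1_{T_j}-\pi_n(T_j)\big).\tag{9}$$
The vector $z_j$ is the projection of $\sqrt{\pi_n}\mathbf 1_{T_j}$ away from $\sqrt{\pi_n}$, and subtrees are nested or disjoint. The part of (9) with $j>J$ therefore has squared Frobenius norm at most
$$\sum_{i,j>J}\pi_n(T_i\cap T_j)^2\le2\sum_{j>J}\operatorname{depth}(j)\,\sup_n\pi_n(T_j)^2.\tag{10}$$

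Given $G_j$, the weight fraction $(|T_j|-\beta)/(n-2\beta)$ is a Pólya urn martingale with limit $\operatorname{Beta}(1-\beta,j-1-\beta)$. Doob's inequality gives $\mathbb E[\sup_n\pi_n(T_j)^2\mid G_j]=O(j^{-2})$.

The expectation of $\sum_v\operatorname{weight}(v)(3/2)^{\operatorname{depth}(v)}$ grows at step $n$ by a factor at most $1+\frac{3/2}{n-2\beta}$. Thus $\mathbb E(3/2)^{\operatorname{depth}(j)}=O(\sqrt j)$. The series in (10) has finite expectation, so its tail tends to zero almost surely.

For fixed $J$, deleting the edges of $G_J$ leaves $J$ subtrees, whose proportions converge to a strictly positive Dirichlet vector. The Gram matrix of $z_2,\dots,z_J$ therefore has a nonsingular limit. Together with (10), this shows that the ordered eigenvalues of (9) converge to strictly positive numbers tending to zero. Infinitely many consecutive limits are distinct.

Finally, $\|\pi_n-\pi_N\|_1=O(\eta)$, so each $z_j$ changes by $O(\sqrt\eta)$. By (10), the operators (9) at times $n$ and $N$ become close in norm as $n\to\infty$ and then $\eta\to0$. At every index $k$ with a limiting gap, their leading rank-$k$ projectors become close as well. These are $\Pi_k^+(G_n)$ and $\Pi_k^+(G_N)$, which proves Proposition 3. ∎
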